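\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{\bf A short derivation of the Bahadur slope of the Epps--Pulley test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ebner and Henze \cite{EH:2021} based their Bahadur efficiencies of the Epps--Pulley test on a
theorem that identifies the stochastic limit of the test statistic, and on an expansion of this limit
for close alternatives. We give simpler proofs of both. The theorem follows, with almost sure
convergence, from a single limit relation between distribution functions. The expansion follows
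from a linear approximation of the alternative density, so that no second-order term has to be computed.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note simplifies the proofs behind the approximate Bahadur slope that Ebner and Henze
\cite{EH:2021} found for the normality test of Epps and Pulley \cite{EP:1983}. Let $X,X_1,X_2,\ldots$ be
independent random variables with a common absolutely continuous distribution function $F$. For $n\ge2$, put
\[
\overline X_n=\frac1n\sum_{j=1}^nX_j,\qquad S_n^2=\frac1n\sum_{j=1}^n(X_j-\overline X_n)^2,\qquad
Y_{n,j}=\frac{X_j-\overline X_n}{S_n}.
\]
Fix $\beta>0$, and write $\varphi$ and $\varphi_\beta$ for the densities of ${\rm N}(0,1)$ and
${\rm N}(0,\beta^2)$. The test rejects the hypothesis $H_0$ that $F$ is normal if
\[
T_{n,\beta}=n\int\Big|\frac1n\sum_{j=1}^n\e^{{\rm i}tY_{n,j}}-\e^{-t^2/2}\Big|^2\varphi_\beta(t)\dd t
\]
is large. Integrals without limits extend over $\R$.

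We first recall the familiar closed form of $T_{n,\beta}$. The Gaussian functions
\begin{equation}\label{kappa}
\kappa_r(x)=\frac1{\sqrt{1+r\beta^2}}\exp\Big(-\frac{\beta^2x^2}{2(1+r\beta^2)}\Big),\qquad r=0,1,2,
\end{equation}
satisfy $\kappa_0(x)=\int\e^{{\rm i}tx}\varphi_\beta(t)\dd t$, $\kappa_1=\kappa_0*\varphi$ and
$\kappa_2=\kappa_1*\varphi$. Let
\[
h(x,y)=\kappa_0(x-y)-2\kappa_1(x)+\kappa_2(0).
\]
If $P$ is a distribution with characteristic function $\psi$, and if $\nu=P-{\rm N}(0,1)$, then
\begin{equation}\label{forms}
\begin{split}
\int\big|\psi(t)-\e^{-t^2/2}\big|^2\varphi_\beta(t)\dd t
&=\iint\kappa_0(x-y)\,\nu({\rm d}x)\,\nu({\rm d}y)\\
&=\iint h(x,y)\,P({\rm d}x)\,P({\rm d}y).
\end{split}
\end{equation}
The first equality is Fubini's theorem, and the second comes from multiplying out $\nu\otimes\nu$.
(The middle term is the squared maximum mean discrepancy of \cite{GB:2012}.) In particular,
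\begin{equation}\label{closed}
\frac{T_{n,\beta}}n=\frac1{n^2}\sum_{j,k=1}^nh(Y_{n,j},Y_{n,k}).
\end{equation}

Theorem 3.1 of \cite{EH:2021} gives the limit in probability of \eqref{closed} when $\E(X^2)<\infty$.
Its proof computes the limit of the mean and states that the variance tends to zero, a step that involves
a fourfold sum and is not written out. An almost sure limit, expressed by characteristic functions,
goes back to Baringhaus and Henze \cite{BH:1988}; see also \cite{CS:1989} and the survey \cite{EH:2020}.
The shortest complete argument of this kind known to us is that of Henze and Jim\'enez-Gamero
\cite[Theorem 4.1]{HJ:2019}, for a related statistic. They prove convergence of the empirical characteristic
function on a countable dense set, extend it by a Lipschitz estimate, and apply dominated convergence.
To reach the theorem of \cite{EH:2021} in this way, one must in addition allow the weight to depend on the
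data and then evaluate the limit integral. The proof below needs no mean or variance of the statistic,
no convergence of characteristic functions and no remainder estimate. It uses only that $h$ is bounded
and continuous.

For close alternatives, Section 4 of \cite{EH:2021} expands the two integrals in the limit separately to
second order. The constant terms, the linear terms and all second derivatives cancel at the end.
Meintanis et al.\ \cite{MMO:2022}, who extend the efficiency results of \cite{EH:2021} and of Tenreiro
\cite{TE:2009}, also differentiate twice. We work with the middle term of \eqref{forms}, in which the
cancelling terms never appear.

The underlying ideas are classical, and we claim only the shorter proofs. Weak convergence of products of
empirical measures is a known route to strong laws for bounded kernels, see Aaronson et al.\ \cite{AB:1996}.
Almost sure weak convergence of the empirical distribution of residuals occurs, for instance, in \cite{SS:2013}.
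Milo\v{s}evi\'c et al.\ \cite{MNO:2021} linearize before squaring when they treat tests based on the
empirical distribution function, and the use of a fitted normal law with a rescaled weight is already in \cite{EP:1983}.

Section \ref{sec:abe} fixes the terminology. The main theorem is proved in Section \ref{sec:limit} and the
local expansion in Section \ref{sec:local}. Section \ref{sec:slope} deduces the slope, and Section
\ref{sec:alt} checks our regularity condition for the alternatives studied in \cite{EH:2021}.

\section{Approximate Bahadur slopes}\label{sec:abe}
Let the law of $X$ depend on a real parameter $\vartheta$, and let it be ${\rm N}(0,1)$ for $\vartheta=0$ and
non-normal otherwise. Test statistics $W_n$ form a {\em standard sequence} (see \cite{NI:1995}) if
\begin{itemize}
\item for $\vartheta=0$, they have a continuous limit distribution function $G$;
\item $\log(1-G(x))\sim-ax^2/2$ as $x\to\infty$, for some $a\in(0,\infty)$;
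\item for $\vartheta\ne0$, $W_n/\sqrt n$ tends in probability to some $w(\vartheta)\in(0,\infty)$.
\end{itemize}
Their {\em approximate Bahadur slope} is $c^*(\vartheta)=a\,w^2(\vartheta)$, and efficiencies are ratios of
such slopes. For $W_n=\sqrt{T_{n,\beta}}$, the first two properties were available before \cite{EH:2021}.
The task is to find $w^2(\vartheta)$ and its behaviour near $\vartheta=0$.

\section{Almost sure limit of $T_{n,\beta}/n$}\label{sec:limit}
Besides the strong law of large numbers, we use two textbook facts \cite[Sections 20 and 29]{BI:1995}.
By the Glivenko--Cantelli theorem, the empirical distribution function $F_n$ of $X_1,\ldots,X_n$ almost surely
tends to $F$ uniformly. By the Helly--Bray theorem, if distribution functions on $\R^2$ converge pointwise
to a distribution function, then the integrals of each bounded continuous function converge accordingly.

\begin{theorem}\label{thm:limit}
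Let $\E(X^2)<\infty$, and put $Y_j=(X_j-\mu)/\sigma$, where $\mu$ and $\sigma^2$ are the mean and the variance
of $X$. Then $T_{n,\beta}/n$ converges almost surely, and hence in probability, to
\[
\E\,h(Y_1,Y_2)=\E\Big[\e^{-\beta^2(Y_1-Y_2)^2/2}\Big]
-\frac2{\sqrt{1+\beta^2}}\,\E\Big[\e^{-\beta^2Y_1^2/(2+2\beta^2)}\Big]+\frac1{\sqrt{1+2\beta^2}}.
\]
\end{theorem}

\begin{proof}
Almost surely, $\overline X_n\to\mu$, $S_n\to\sigma$, and $F_n\to F$ uniformly. Fix such an outcome, and let
$M_n$ be the distribution that gives mass $n^{-2}$ to each pair $(Y_{n,j},Y_{n,k})$, $1\le j,k\le n$.
Since $F$ is continuous, the distribution function of $M_n$ satisfies
\begin{equation}\label{key}
F_n(\overline X_n+S_nx)\,F_n(\overline X_n+S_ny)\longrightarrow F(\mu+\sigma x)\,F(\mu+\sigma y),\qquad x,y\in\R.
\end{equation}
The right-hand side is the distribution function of $(Y_1,Y_2)$. As $h$ is bounded and continuous,
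\eqref{closed} gives $T_{n,\beta}/n=\int_{\R^2}h\dd M_n\to\E\,h(Y_1,Y_2)$.
\end{proof}

The Glivenko--Cantelli theorem is only a convenience here. By the strong law, almost surely $F_n\to F$ at all
rational points. If $z_n\to z$ and $s<z<t$ with rational $s,t$, then $F_n(s)\le F_n(z_n)\le F_n(t)$ for
large $n$. Hence $F_n(z_n)\to F(z)$, which is all that \eqref{key} requires.

\section{The local index}\label{sec:local}
Now let $X$ have density $g(\cdot\,;\vartheta)$, mean $\mu(\vartheta)$ and finite variance $\sigma^2(\vartheta)$,
where $g(\cdot\,;0)=\varphi$. Denote the limit in Theorem \ref{thm:limit} by $b(\vartheta)$.
We assume that, for some $\dot g\in L^1=L^1(\R)$ and some $\mu_1,\sigma_1\in\R$,
\begin{equation}\label{reg}
\begin{gathered}
g(\cdot\,;\vartheta)=\varphi+\vartheta\dot g+O(\vartheta^2)\quad\text{in }L^1,\\
\mu(\vartheta)=\mu_1\vartheta+O(\vartheta^2),\qquad\sigma^2(\vartheta)=1+\sigma_1\vartheta+O(\vartheta^2)
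\end{gathered}
\end{equation}
as $\vartheta\to0$, possibly from one side only. In \cite{EH:2021}, regularity is imposed by reference to
\cite{NP:2004}. It serves there to expand $g$, $\mu$ and $\sigma^2$ to second order, with remainders
$O(\vartheta^3)$, and to integrate term by term. Condition \eqref{reg} keeps only the first-order part of
these expansions, with $\dot g=g'_\vartheta(\cdot\,;0)$. In the notation of \cite{EH:2021}, let
$\delta=\beta^2/(2+2\beta^2)$ and
\[
D_0=\iint\kappa_0(x-y)\dot g(x)\dot g(y)\dd x\dd y,\qquad
J_{1,k}=\int x^k\e^{-\delta x^2}\dot g(x)\dd x.
\]

\begin{theorem}\label{thm:local}
Under \eqref{reg}, we have $b(\vartheta)=\Delta_\beta\vartheta^2+O(|\vartheta|^3)$, where
\begin{equation}\label{delta}
\Delta_\beta=\iint\kappa_0(x-y)q(x)q(y)\dd x\dd y,\qquad q=\dot g+\mu_1\varphi'-\frac{\sigma_1}2\varphi''.
\end{equation}
Written out, this is the expression found in \cite{EH:2021}:
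\begin{equation}\label{explicit}
\begin{split}
\Delta_\beta=D_0&+\frac{\beta^2}{(1+\beta^2)^{5/2}}
\Big((1+\beta^2)(\sigma_1J_{1,0}-2\mu_1J_{1,1})-\beta^2\sigma_1J_{1,2}\Big)\\
&+\frac{\beta^2}{(1+2\beta^2)^{5/2}}\Big((1+2\beta^2)\mu_1^2+\frac34\beta^2\sigma_1^2\Big).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Let $p(\cdot\,;m,v)$ be the density of ${\rm N}(m,v)$, and put
\[
q_\vartheta=\frac{g(\cdot\,;\vartheta)-p(\cdot\,;\mu(\vartheta),\sigma^2(\vartheta))}{\vartheta}.
\]
Apply \eqref{forms} to the law of $Y_1$. Then $\nu$ has density
$u\mapsto\vartheta\sigma(\vartheta)\,q_\vartheta(\mu(\vartheta)+\sigma(\vartheta)u)$, and a change of
variables gives
\begin{equation}\label{quadratic}
\frac{b(\vartheta)}{\vartheta^2}=\iint\kappa_0\Big(\frac{x-y}{\sigma(\vartheta)}\Big)q_\vartheta(x)q_\vartheta(y)\dd x\dd y.
\end{equation}
At $(m,v)=(0,1)$, we have $\partial_mp=-\varphi'$ and $\partial_vp=\varphi''/2$. Near this point, the second
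partial derivatives in $(m,v)$ are bounded by a multiple of $\e^{-x^2/4}$. Taylor's formula and \eqref{reg}
thus yield $q_\vartheta=q+O(\vartheta)$ in $L^1$. Moreover,
$\kappa_0(z/\sigma(\vartheta))=\kappa_0(z)+O(\vartheta)$ uniformly in $z$, because $z\kappa_0'(z)$ is bounded.
Since $0<\kappa_0\le1$, the right-hand side of \eqref{quadratic} is $\Delta_\beta+O(\vartheta)$.

To obtain \eqref{explicit}, multiply out \eqref{delta}. We have $\kappa_0*\varphi^{(j)}=\kappa_1^{(j)}$, and
integration by parts gives $\int\varphi^{(i)}\kappa_1^{(j)}\dd x=(-1)^i\kappa_2^{(i+j)}(0)$, which vanishes for
odd $i+j$. Therefore
\[
\Delta_\beta=D_0+\int\big(2\mu_1\kappa_1'-\sigma_1\kappa_1''\big)\dot g\dd x
-\mu_1^2\kappa_2''(0)+\frac{\sigma_1^2}4\kappa_2^{(4)}(0).
\]
This is \eqref{explicit}, since \eqref{kappa} shows that
\begin{align*}
\kappa_1'(x)&=-\frac{\beta^2x\,\e^{-\delta x^2}}{(1+\beta^2)^{3/2}},&
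\kappa_1''(x)&=\frac{\beta^2(\beta^2x^2-1-\beta^2)\,\e^{-\delta x^2}}{(1+\beta^2)^{5/2}},\\
\kappa_2''(0)&=-\frac{\beta^2}{(1+2\beta^2)^{3/2}},&
\kappa_2^{(4)}(0)&=\frac{3\beta^4}{(1+2\beta^2)^{5/2}}.\qedhere
\end{align*}
\end{proof}

If the remainders in \eqref{reg} are merely $o(\vartheta)$, then still $q_\vartheta\to q$ in $L^1$, and the same
proof gives $b(\vartheta)=\Delta_\beta\vartheta^2+o(\vartheta^2)$. Also, as in \eqref{forms},
\[
\Delta_\beta=\int\Big|\int\e^{{\rm i}tx}q(x)\dd x\Big|^2\varphi_\beta(t)\dd t.
\]
Hence $\Delta_\beta>0$ unless $q=0$ almost everywhere, that is, unless the alternative agrees to first order
with its fitted normal law.

\section{The largest eigenvalue and the slope}\label{sec:slope}
The passage from $b(\vartheta)$ to the slope rests on the same two published results as in \cite{EH:2021}.
Neither was used above. First, by Theorems 2.1 and 2.2 of Henze and Wagner \cite{HW:1997}, the limit law of
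$T_{n,\beta}$ under $H_0$ is that of $T_\beta=\sum_{j\ge1}\lambda_j(\beta)N_j^2$. Here the $N_j$ are
independent and standard normal, and $\lambda_1(\beta)\ge\lambda_2(\beta)\ge\ldots$ is the summable sequence of
positive eigenvalues of the integral operator on $L^2(\varphi_\beta(t)\dd t)$ with kernel
\[
K(s,t)=\e^{-(s^2+t^2)/2}\Big(\e^{st}-1-st-\frac{s^2t^2}2\Big).
\]
Second, by Zolotarev \cite{ZO:1961}, $\log\PP(T_\beta>x)\sim-x/(2\lambda_1(\beta))$ as $x\to\infty$.

\begin{corollary}
Let $g(\cdot\,;\vartheta)$ be as in Section \ref{sec:local}, and let it be non-normal for $\vartheta\ne0$.
Then $(\sqrt{T_{n,\beta}})$ is a standard sequence, with approximate Bahadur slope
\[
c^*(\vartheta)=\frac{b(\vartheta)}{\lambda_1(\beta)}
=\frac{\Delta_\beta}{\lambda_1(\beta)}\,\vartheta^2+O(|\vartheta|^3)\qquad\text{as }\vartheta\to0.
\]
\end{corollary}

\begin{proof}
The law of $T_\beta$ is continuous, because that of its independent summand $\lambda_1(\beta)N_1^2$ is.
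So the first two properties in Section \ref{sec:abe} hold with $a=1/\lambda_1(\beta)$. For $\vartheta\neq0$,
\eqref{forms} and the uniqueness theorem for characteristic functions give $b(\vartheta)>0$.
Theorem \ref{thm:limit} then yields the third property with $w^2=b$, and Theorem \ref{thm:local} yields the expansion.
\end{proof}

\section{Close alternatives}\label{sec:alt}
Suppose that $g(x;\vartheta)$ is twice differentiable in $\vartheta$ and that, for all $x$ and all small $\vartheta$,
\[
|g'_\vartheta(x;0)|+|g''_\vartheta(x;\vartheta)|\le B(x),\qquad\text{where }\int(1+x^2)B(x)\dd x<\infty.
\]
Then $|g(\cdot\,;\vartheta)-\varphi-\vartheta\dot g|\le\vartheta^2B/2$ for $\dot g=g'_\vartheta(\cdot\,;0)$.
Integration against $1$, $|x|$ and $x^2$ gives \eqref{reg}, with $\mu_1=\int x\dot g(x)\dd x$ and
$\sigma_1=\int x^2\dot g(x)\dd x$. Each of the six alternatives in \cite{EH:2021,MNO:2021} has such a bound.
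Below, $\Phi$ is the standard normal distribution function and $C$ is a suitable constant.
\begin{itemize}
\item For the Lehmann density $(1+\vartheta)\Phi^\vartheta\varphi$, the two derivatives are $(1+\log\Phi)\varphi$
and $\big(2\log\Phi+(1+\vartheta)\log^2\Phi\big)\Phi^\vartheta\varphi$. For $|\vartheta|\le1/4$, take
$B=C\Phi^{-1/3}\varphi$. The integrability condition follows from the Cauchy--Schwarz inequality, as
$\int\Phi^{-2/3}\varphi\dd x=3$.
\item For the two Ley--Paindaveine densities $\varphi\,\e^{-\vartheta(1-\Phi)}(1+\vartheta\Phi)$ and
$\varphi\,(1-\vartheta\pi\cos(\pi\Phi))$, take $B=C\varphi$.
\item For the three contamination densities $(1-\vartheta)\varphi+\vartheta p(\cdot\,;m,v)$, $\vartheta\ge0$,
take $B=\varphi+p(\cdot\,;m,v)$.
\end{itemize}
Thus the formula behind the efficiency table of \cite{EH:2021} holds in all six cases. The entries of that
table depend on a numerical approximation of $\lambda_1(\beta)$, and we have not recomputed them.
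Later work on the eigenvalues can be found in \cite{EE:2026,EH:2021b,GPT:2026}.

\end{document}
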